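# How exploration noise affects a memory made of actions: the exact error exponent in the two-hypothesis testing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that remembers only its last $m$ actions and rewards can keep older information by encoding it in the actions it takes. In the two-hypothesis testing problem, Geiger, Eloy and Wyart used this idea to make the probability $q$ of choosing the worse arm doubly exponentially small in $m$. Their policy needs actions to be executed almost perfectly. Here we find the best that any policy can do when each action is flipped with a fixed probability $\eta$, as under $\epsilon$-greedy exploration. Our main result is that the optimal error is $q=e^{-m(E^*+o(1))}$, with an explicit exponent $E^*$ for every noise level and every gap between the arms. We prove a lower bound for all randomized policies and match it with a deterministic one. The exponent behaves as $\frac13\ln(1/\eta)$ for weak noise, and it stays bounded away from zero as the gap vanishes. Under the same exploration rule, a random access memory has an error floor that does not depend on its size, so the ranking of the two architectures is reversed.

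## 1 Introduction

An agent in a partially observable environment needs memory, and what it can achieve depends on how that memory is organized. One simple design is a window holding the last $m$ actions and rewards. For two-armed bandits it goes back to Robbins (1956), whose rule was improved by Isbell (1959), Smith & Pyke (1965) and Samuels (1968). Another design is an automaton with $M$ states and unrestricted transitions. Its optimal error was found by Hellman & Cover (1970) and Cover & Hellman (1970), and the effect of a random horizon was studied by Wilson (2014). Berg et al. (2024) survey the field.

Geiger et al. (2021) compared these two designs, which they call Memento memory and random access memory (RAM). Their necklace policy replays the oldest action in the window, so that a binary word circulates indefinitely and serves as a counter. Using a conjecture on Gray orders, they obtain an error exponentially small in $2^m$. Most of this performance comes from storing information in actions.

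Learning agents, however, rarely have exact control of their actions. Both $\epsilon$-greedy exploration and a softmax with bounded weights give every action a minimum probability. When the actions are the memory, each exploratory move also corrupts what is stored. Noisy actions have been studied in bandit identification (Karthik & Sundaresan, 2020; Karakas et al., 2026), but there the learner's record of the past stays intact. We know of no earlier result on the optimal error of a window memory under such noise.

Here we determine how much of the benefit survives. It is easy to see that the error can no longer decay faster than exponentially in $m$. The difficulty is to find the rate. We show that it is the unique solution $E^*$ of

$$E=\Phi_{\rm in}(E)-\Phi_{\rm out}(E).$$

The two terms are the large-deviation costs of acquiring a wrong conviction and of losing it. Each is a classical exponent for a single test: the first is that of Hoeffding (1965) and Blahut (1974), and the second is the strong converse exponent of Han & Kobayashi (1989). Balancing entry against exit is also standard for a given metastable system (Freidlin & Wentzell, 1984). Our contribution is to show that this balance limits every Memento policy, and to build a policy that reaches it.

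That policy stores evidence in the local frequency with which each arm is played, and protects these frequencies by feedback. The resulting advantage is large. For a gap $\mu=0.1$ and noise $\eta=0.05$, a majority vote over the last $m$ outcomes has exponent about $0.005$, whereas $E^*\approx0.63$.

## 2 Two-hypothesis testing with a trembling hand

### 2.1 Formulation

Two arms A and B give rewards $\pm1$. Under $H_A$, their probabilities of a positive reward are $(1+\mu)/2$ and $(1-\mu)/2$, where $0<\mu<1$. Under $H_B$ the arms are exchanged. The two hypotheses are equally likely. We write

$$\kappa=\frac{1-\mu}2,\qquad \alpha=\frac{1-\mu}{1+\mu}.$$

Let $a_t=0$ if arm A is played at time $t$, and $a_t=1$ otherwise. Let $z_t=1$ if the outcome favors $H_B$, that is, if B is rewarded or A is penalized, and $z_t=0$ otherwise. The *letter* $(a_t,z_t)$ is equivalent to the pair of arm and reward. The bit $z_t$ is independent of $a_t$ and of the past. Its law is ${\rm Ber}(\kappa)$ under $H_A$ and ${\rm Ber}(1-\kappa)$ under $H_B$.

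**Definition 2.1 (Trembling hand).** Fix $0<\eta<1/2$. At each step the policy selects an intended action. Independently, with probability $2\eta$, this action is replaced by a uniformly random one. We write $i_t$ for the intended arm.

The error $q$ is the stationary probability that the intended arm is the worse one, averaged over the two hypotheses. The worse arm is then played with frequency $\eta+(1-2\eta)q$, so minimizing $q$ maximizes the gain. The stationary law is unique for both memories below. It is the limit of vanishing reset considered by Geiger et al. (2021).

### 2.2 The two memories

**Definition 2.2 (RAM).** The agent observes one of $M$ memory states and the last letter. An action consists of an arm and a new memory state.

**Definition 2.3 (Memento).** The agent observes the last $m$ letters, which record the arms actually played. An action is an arm. A policy is any map from windows to probabilities of intending each arm. We write $q^*_m$ for the infimum of $q$ over these policies.

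For Memento memory, $a_t\ne i_t$ with probability $\eta$. We realize this noise with independent uniform variables $u_t\in[0,1]$:

$$\xi_t=\mathbf 1\{u_t\le\eta\},\qquad \zeta_t=\mathbf 1\{u_t\le1-\eta\},\qquad a_t=\begin{cases}\xi_t&\text{if A is intended,}\\ \zeta_t&\text{if B is intended.}\end{cases}\tag{1}$$

In particular $a_t\le\zeta_t$ under every policy. Unless stated otherwise, asymptotic notation refers to $m\to\infty$ with all other parameters fixed.

## 3 Gain with a random access memory

Exploration acts on the whole action, which for a RAM includes the memory update. One exploratory step therefore erases the memory.

**Proposition 3.1.** *For every $M$, every RAM policy has $q\ge\eta(1-\mu)$.*

*Proof.* With probability $2\eta$, the last memory state and arm were drawn independently of the hypothesis. The next intention is then a test based on a single bit $z_t$, and its average error is at least $\kappa$. ∎

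This floor is due to the noisy writes. If only the arm trembled, the automaton of Hellman & Cover (1970) could be run on the bits $z_t$ without change.

## 4 Gain with a Memento memory

Under both hypotheses, each of the $4^m$ windows has probability at least $(\eta\kappa)^m$. Hence $q\ge\frac12(4\eta\kappa)^m$ for every policy. The necklace policy does much worse than this. As its exit probabilities tend to zero at fixed $\eta$, it stops responding to rewards and its error tends to $1/2$. What is the best exponential rate?

### 4.1 Entering and leaving a wrong conviction

Let $d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. For frequencies $f$ of $a_t=1$ and $b$ of $z_t=1$, set

$$S(f,b)=d(f\|\eta)+d(b\|\kappa),\qquad \bar S(f,b)=S(1-f,1-b).$$

Thus $S$ is the cost per letter of seeing these frequencies when $H_A$ holds and A is intended. The cost $\bar S$ plays the same role for $H_B$ and B. We also set

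$$C=S(\tfrac12,\tfrac12)=-\tfrac12\ln\big(4\eta(1-\eta)(1-\mu^2)\big),\qquad D=d(\kappa\|1-\kappa)=\mu\ln(1/\alpha).$$

**Definition 4.1 (Entry and exit costs).** For $0\le E\le C$,

$$\Phi_{\rm in}(E)=\min\{S(f,b):\ \bar S(f,b)\le E\},$$

$$\Phi_{\rm out}(E)=\begin{cases}0&\text{if }E\le D,\\ d(b_E\|\kappa)&\text{if }D\le E\le\ln(1/\kappa),\\ E-\ln(1/\alpha)&\text{if }E\ge\ln(1/\kappa),\end{cases}$$

where $b_E\in[0,\kappa]$ solves $d(b_E\|1-\kappa)=E$. The exponent $E^*$ is the unique solution in $(0,C]$ of

$$E^*+\Phi_{\rm out}(E^*)=\Phi_{\rm in}(E^*).\tag{2}$$

Existence and uniqueness are checked in Appendix A.

To see where (2) comes from, suppose that a policy has error $e^{-mE}$ under $H_B$. It must then intend B on nearly all windows with $\bar S<E$. Under $H_A$, this set of windows is a trap. Noise drives the agent into it at a rate of at least about $e^{-m\Phi_{\rm in}(E)}$, and each stay lasts at least about $e^{m\Phi_{\rm out}(E)}$ steps. The product of these two quantities cannot exceed the error. The first lemma makes this precise.

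**Lemma 4.2 (Lower bound).** $q_m^*\ge e^{-m(E^*+o(1))}$.

*Proof.* See Appendix B. ∎

### 4.2 The relay policy

To match this bound, a policy must help the agent leave a wrong conviction without making it easier to acquire one. It must also do so for both hypotheses at once. We use the one-sided costs

$$\psi(f)=d(f\|\eta)\,\mathbf 1\{f\ge\eta\},\qquad \varphi(b)=d(b\|\kappa)\,\mathbf 1\{b\ge\kappa\}.$$

They are convex, continuous and nondecreasing on $[0,1]$. The score $c(f,b)=\psi(f)+\varphi(b)$ measures evidence against A, and $\bar c(f,b)=c(1-f,1-b)$ measures evidence against B.

Put $c_{\max}=c(1,1)$ and $\delta=\varphi(1/2)/2$. Choose $\gamma\in(0,1)$ so that $\psi$ varies by less than $\delta$ on every interval of length $\gamma$, and set

$$\beta=\max\{1-\gamma,\ 1-\delta/c_{\max}\}<1.$$

**Definition 4.3 (Relay policy).** Fix $0<E<E^*$. Let $n$ be the largest odd integer not exceeding $\sqrt m$, and let $\ell=m-2n$. All time intervals are intervals of integers. The policy has four components.

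(i) *Scores.* Let $f_t$ and $b_t$ be the averages of $a_s$ and $z_s$ over $s\in(t-n,t]$. Write $c_t=c(f_t,b_t)$ and $\bar c_t=\bar c(f_t,b_t)$, and let

$$V_t=\frac1\ell\sum_{s\in(t-\ell,t]}c_s,\qquad \bar V_t=\frac1\ell\sum_{s\in(t-\ell,t]}\bar c_s.$$

(ii) *Targets.* Evidence about to leave the window is rewritten as a frequency of actions. The target frequency at time $t$ is $\rho_t=R(f_{t-\ell},b_{t-\ell})$, where $R(f,b)\in[\eta,1-\eta]$ is defined by

$$\begin{aligned}\psi(R)&=\min\{\beta\,c(f,b),\ \psi(1-\eta)\}&&\text{if }b>1/2,\\ \psi(1-R)&=\min\{\beta\,\bar c(f,b),\ \psi(1-\eta)\}&&\text{if }b<1/2.\end{aligned}$$

The value $b=1/2$ does not occur because $n$ is odd.

(iii) *Feedback.* Let $U$ be the accumulated deviation from the target, so that $U_t-U_{t-1}=a_t-\rho_t$. A *swing* is an interval $[s,s']$ with $|U_{s'}-U_s|\ge\sqrt n$. It is *up* or *down* according to the sign of $U_{s'}-U_s$. The *mode* at time $t$ is the direction of the latest-starting swing contained in $[t-n,t]$. If there is no such swing, time $t$ has no mode.

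(iv) *Decision.* If $V_t\le E$, intend A at time $t+1$. If $\bar V_t\le E$, intend B. Otherwise intend A in mode up, intend B in mode down, and repeat the last arm if there is no mode.

The mode is well defined: if two opposite swings had the same start, their ends would delimit a swing with a later start. The first two cases of (iv) are disjoint by Lemma 4.4 below. The decision depends only on the last $\ell+2n=m$ letters. The policy is deterministic, and it is symmetric under complementing all letters and exchanging A with B.

Component (iii) is a relay with hysteresis, triggered by cumulative sums as in Page (1954). Its role is to make the agent resist any sustained deviation from the target with its full strength.

The analysis takes place under $H_A$ and rests on three lemmas. We call a time $t$ *trapped* if $\bar V_t\le E$.

**Lemma 4.4 (Scores).** *If $t$ is trapped, then $V_t\ge\Phi_{\rm in}(E)>E$. Moreover, $\psi(\rho_t)\le\beta\,c_{t-\ell}$ at all times.*

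*Proof.* See Appendix C.1. ∎

**Lemma 4.5 (Entry).** *Fix an integer $K\ge1$ and a real number $v$. In the stationary process under $H_A$,*

$$\Pr\big(V_0\ge v\text{ and no time in }[-Km,0)\text{ is trapped}\big)\le e^{-m(v-\beta^Kc_{\max}-o(1))}.$$

*Proof.* See Appendices C.2 and C.3. ∎

**Lemma 4.6 (Exit).** *Fix an integer $K\ge1$. Under $H_A$, uniformly over the window at time $0$,*

$$\Pr\big(\text{no time in }(m,(K+1)m]\text{ is trapped}\big)\ge e^{-m(\Phi_{\rm out}(E^*)+o(1))}.$$

*Proof.* See Appendix C.4. ∎

Together with the lower bound, these lemmas give our main result.

**Theorem 4.7.** *For every $0<\mu<1$ and $0<\eta<1/2$,*

$$\lim_{m\to\infty}-\frac1m\ln q_m^*=E^*.$$

*For each $E\in(0,E^*)$, the relay policy has $q\le e^{-m(E-o(1))}$.*

*Proof.* See Appendix C.5. ∎

## 5 Dependence on the noise and on the gap

Let $\theta$ be the unique solution in $(\eta,1/2)$ of $d(1-\theta\|\eta)=2\,d(\theta\|\eta)$, and put $E_0(\eta)=d(\theta\|\eta)>0$.

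**Corollary 5.1.**

1. *$E^*=C$ if and only if $4\eta(1-\eta)(1-\mu^2)\ge\alpha^{2\mu}$.*
2. *$E_0(\eta)\le E^*\le E_0(\eta)+\ln(1/\alpha)$. In particular, $E^*\to E_0(\eta)$ as $\mu\to0$.*
3. *For fixed $\mu$, $E^*=\frac13\ln(1/\eta)+O(1)$ as $\eta\to0$.*

*Proof.* See Appendix D. ∎

The first statement locates a transition. The number $C$ is the Chernoff exponent of a window whose actions were all intended by someone who knew the true hypothesis. When the noise is strong enough, the agent's own past decisions are as useful, at the exponential scale, as those of this informed adviser. When the noise is weaker, wrong convictions become long-lived and $E^*<C$.

The second statement measures the value of writing in actions. The best policy that reads only the bits $z_t$ is a majority vote, with exponent $-\frac12\ln(1-\mu^2)\approx\mu^2/2$. The optimal exponent does not vanish with $\mu$. A small gap slows the accumulation of evidence, but the relay policy carries that evidence through many windows. The limit $m\to\infty$ is taken first here, and the convergence is not uniform in $\mu$.

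The factor $1/3$ in the third statement has a simple reading. An agent that tolerates a fraction $\theta$ of trembles before doubting its arm has error about $\eta^{\theta m}$. It enters the wrong conviction at rate $\eta^{(1-\theta)m}$ and stays there for $\eta^{-\theta m}$ steps. These two sources of error balance at $\theta=1/3$.

## 6 Conclusion

| Memory and policy | Error under a trembling hand |
|---|---|
| RAM, any size and any policy | at least $\eta(1-\mu)$ |
| Memento, necklace policy with vanishing exit probabilities | $1/2$ |
| Memento, majority of the last $m$ outcomes | $(1-\mu^2)^{m/2}e^{o(m)}$ |
| Memento, optimal policy | $e^{-mE^*+o(m)}$ |

*Table 1: Errors at fixed $\mu$ and $\eta$.*

Table 1 collects the results. Exploration removes the doubly exponential accuracy of a Memento memory, but encoding information in actions remains valuable, and (2) gives its exact worth at the exponential scale. The window also gains an advantage over the RAM, because a random action damages only one of its letters.

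We have not determined the subexponential factors, or the exponent for arms whose success probabilities do not sum to one. It would also be interesting to know whether gradient methods with bounded weights discover a frequency code like that of the relay policy.

## References

- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- R. E. Blahut. Hypothesis testing and information theory. *IEEE Trans. Inf. Theory* 20, 1974.
- T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory* 16, 1970.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
- M. Geiger, C. Eloy and M. Wyart. How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849, 2021.
- T. S. Han and K. Kobayashi. The strong converse theorem for hypothesis testing. *IEEE Trans. Inf. Theory* 35, 1989.
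- M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.
- W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.
- J. R. Isbell. On a problem of Robbins. *Ann. Math. Statist.* 30, 1959.
- M. Karakas, O. Hanna, L. F. Yang and C. Fragouli. Best-arm identification with noisy actuation. arXiv:2604.02255, 2026.
- P. N. Karthik and R. Sundaresan. Detecting an odd restless Markov arm with a trembling hand. arXiv:2005.06255, 2020.
- E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.
- H. Robbins. A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci.* 42, 1956.
- S. M. Samuels. Randomized rules for the two-armed-bandit with finite memory. *Ann. Math. Statist.* 39, 1968.
- C. V. Smith and R. Pyke. The Robbins–Isbell two-armed-bandit problem with finite memory. *Ann. Math. Statist.* 36, 1965.
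- A. Wilson. Bounded memory and biases in information processing. *Econometrica* 82, 2014.

## Appendix A. The entry and exit costs

We write $Q(h)$ for the expectation of $h$ under a law $Q$. For $0\le h\le1$, the data processing inequality gives ${\rm KL}(Q\|P)\ge Q(h)\ln(1/P(h))-\ln2$. Consequently,

$$Q(h)=1-o(1)\ \text{ and }\ {\rm KL}(Q\|P)\le mx\quad\Longrightarrow\quad P(h)\ge e^{-m(x+o(1))}.\tag{3}$$

We also use the identity

$$d(b\|1-\kappa)-d(b\|\kappa)=(1-2b)\ln(1/\alpha).\tag{4}$$

**Entry.** For $s\in[0,1]$, the function $(1-s)S+(1+s)\bar S$ is minimized at the point $(f,b)$ with

$$\frac f{1-f}=\Big(\frac{1-\eta}\eta\Big)^s,\qquad \frac b{1-b}=\Big(\frac{1-\kappa}\kappa\Big)^s.$$

As $s$ goes from $0$ to $1$, the value of $\bar S$ at this point decreases continuously from $C$ to $0$, and the value of $S$ increases continuously from $C$. Both changes are strict. These points are therefore the minimizers in Definition 4.1, and they satisfy $f\ge1/2$. It follows that $\Phi_{\rm in}$ is continuous and decreasing on $[0,C]$, with $\Phi_{\rm in}(C)=C$.

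The function $\Phi_{\rm out}$ is continuous, nonnegative and nondecreasing. Hence $E+\Phi_{\rm out}(E)-\Phi_{\rm in}(E)$ is continuous and strictly increasing. It is negative at $0$ and nonnegative at $C$, so (2) has a unique solution.

**Exit.** For each $E\in[0,C]$ there are $f_*\le1-\eta$ and $b_*\le\kappa$ such that

$$\bar c(f_*,b_*)\ge E,\qquad d(f_*\|1-\eta)+d(b_*\|\kappa)=\Phi_{\rm out}(E).\tag{5}$$

In the three cases of Definition 4.1, take respectively $(1-\eta,\kappa)$, $(1-\eta,b_E)$ and $(f_*,0)$, where $d(f_*\|1-\eta)=E-\ln(1/\kappa)$. The last equation has a solution in $[1/2,1-\eta]$ because $C-\ln(1/\kappa)<d(\frac12\|\eta)$.

When B is intended, a letter has law

$$\bar P={\rm Ber}(1-\eta)\otimes{\rm Ber}(1-\kappa)\ \text{ under }H_B,\qquad P'={\rm Ber}(1-\eta)\otimes{\rm Ber}(\kappa)\ \text{ under }H_A.$$

Every function $h$ from windows to $[0,1]$ satisfies

$$\bar P^{\otimes m}(h)\le e^{-mE}\quad\Longrightarrow\quad P'^{\otimes m}(h)\le2e^{-m\Phi_{\rm out}(E)}.\tag{6}$$

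Indeed, the likelihood ratio of $P'^{\otimes m}$ to $\bar P^{\otimes m}$ is $\alpha^{-m(1-2\hat b)}$, where $\hat b$ is the average of the bits $z$ in the window. In the first case of Definition 4.1 there is nothing to prove. In the third, bound the ratio by $\alpha^{-m}$. In the second, Chernoff's bound and (4) give

$$P'^{\otimes m}(h)\le P'^{\otimes m}(\hat b\le b_E)+\alpha^{-m(1-2b_E)}e^{-mE}\le2e^{-m\,d(b_E\|\kappa)}.$$

## Appendix B. Proof of Lemma 4.2

Suppose that, for some $E_1>E^*$ and infinitely many $m$, there is a policy with $q\le e^{-mE_1}$. Let $h(w)$ be its probability of intending A on the window $w$. Under each hypothesis, its error is at most $2q$.

**Step 1: the policy is a good test.** Consider the stationary process under $H_B$. By (1), the window at time $m$ equals $(\zeta_t,z_t)_{1\le t\le m}$ unless A is intended at one of the times $1,\dots,m$. This sequence has law $\bar P^{\otimes m}$. Therefore

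$$\bar P^{\otimes m}(h)\le2q+2mq\le2(m+1)e^{-mE_1}.\tag{7}$$

**Step 2: the test creates a trap.** Let $Q={\rm Ber}(f)\otimes{\rm Ber}(b)$, where $(f,b)$ is the minimizer for $\Phi_{\rm in}(E^*)$. Then $f\ge1/2$ and ${\rm KL}(Q\|\bar P)=E^*$. Note also that ${\rm KL}(P'\|\bar P)=D$.

Let $\nu$ be a product of $m$ factors. If $E^*\le D$, take all factors equal to $Q$. If $E^*>D$, allow each factor to be $Q$ or $P'$. Under $\nu$, the log-likelihood ratio $\Lambda=\ln(\nu/\bar P^{\otimes m})$ is a sum of independent bounded terms, with mean at most $mE^*$. Put $E_2=(E^*+E_1)/2$. By Hoeffding's inequality and (7),

$$\nu(h)\le\nu(\Lambda>mE_2)+e^{mE_2}\bar P^{\otimes m}(h)\le e^{-\Omega(m)},\tag{8}$$

uniformly over these products.

Let $T=\lceil e^{m\Phi_{\rm out}(E^*)}/m\rceil$. Let $G(w)$ be the probability under $H_A$ that the next $T$ intentions, starting from the window $w$, are all B. We claim that

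$$Q^{\otimes m}(G)=1-o(1).\tag{9}$$

If $E^*\le D$, then $T=1$ and (9) follows from (8).

If $E^*>D$, draw $w$ from $Q^{\otimes m}$ and extend it by independent letters of law $P'$. The actual process can be coupled to follow this sequence until it first intends A. The first $m$ windows of the sequence are covered by (8). The later ones have law $P'^{\otimes m}$ and are covered by (6) and (7). A union bound gives

$$1-Q^{\otimes m}(G)\le me^{-\Omega(m)}+2Te^{-m\Phi_{\rm out}(E^*)}=o(1),$$

since $\Phi_{\rm out}(E^*)>0$ in this case.

**Step 3: noise leads into the trap.** Under $H_A$, condition on any history up to time $0$, and let $P_0$ be the law of the next $m$ letters. Given the previous letters, each letter has law ${\rm Ber}(g)\otimes{\rm Ber}(\kappa)$ for some $g\in[\eta,1-\eta]$. Convexity in $g$ and $f\ge1/2$ give $d(f\|g)\le d(f\|\eta)$. By the chain rule,

$${\rm KL}(Q^{\otimes m}\|P_0)\le mS(f,b)=m\Phi_{\rm in}(E^*).$$

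From (3) and (9), we obtain $P_0(G)\ge e^{-m(\Phi_{\rm in}(E^*)+o(1))}$, uniformly over the history.

**Step 4: time spent in the trap.** In the stationary process under $H_A$, define for $1\le j\le T$

$$\mathcal G_j=\{i_{-m-j}={\rm A},\ \ i_{-j+1}=\dots=i_0={\rm B}\}.$$

By Step 3, each of these events has probability at least $(1-2q)e^{-m(\Phi_{\rm in}(E^*)+o(1))}$. On $\mathcal G_j$, the last intention A before time $0$ lies in $[-m-j,-j]$. At most $m+1$ of the events can therefore occur together. All of them imply $i_0={\rm B}$, so

$$2q\ge\frac{T(1-2q)}{m+1}\,e^{-m(\Phi_{\rm in}(E^*)+o(1))}=e^{-m(E^*+o(1))},$$

by (2). This contradicts $q\le e^{-mE_1}$. ∎

## Appendix C. Analysis of the relay policy

### C.1 Proof of Lemma 4.4

Suppose that $\bar V_t\le E$, and let $(f,b)$ be the average of $(f_s,b_s)$ over $(t-\ell,t]$. By convexity, $\bar c(f,b)\le E$ and $c(f,b)\le V_t$. Clip $f$ to $[\eta,1-\eta]$ and $b$ to $[\kappa,1-\kappa]$. Neither score increases, and at the clipped point $c=S$ and $\bar c=\bar S$. Hence

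$$V_t\ge\Phi_{\rm in}(E)\ge\Phi_{\rm in}(E^*)\ge E^*>E.$$

For the second assertion we show that $\psi(R(f,b))\le\beta c(f,b)$. This holds by definition if $b>1/2$, and it is trivial if $R=\eta$. In the remaining case, $b<1/2$ and

$$\psi(1-R)=\beta\bar c(f,b)\ge\bar c(f,b)-\delta\ge\psi(1-f)+\delta,$$

because $\varphi(1-b)\ge2\delta$. The choice of $\gamma$ then gives $R\le f-\gamma$. Since $\psi$ is convex and $\psi(0)=0$,

$$\psi(R)\le\frac Rf\,\psi(f)\le(1-\gamma)\psi(f)\le\beta c(f,b).\qquad∎$$

### C.2 Tracking the target

Call a subset of $(t-n,t]$ *admissible* if it is a union of at most $\sqrt n+2$ intervals. There are at most $(n+1)^{2\sqrt n+4}$ admissible sets. The next lemma holds for every realization of the noise.

**Lemma C.1.** *If no time in $[t-n,t)$ is trapped, there is an admissible set $I\subseteq(t-n,t]$ such that*

$$nf_t\le\sum_{s\in I}\xi_s+\sum_{s\in(t-n,t]\setminus I}\rho_s+5\sqrt n.\tag{10}$$

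*Proof.* Put $L=\sqrt n$. The increments of $U$ have absolute value at most $1$.

If some time in $[t-n,t)$ has no mode, let $t_1-1$ be the last such time. Otherwise let $t_1=t-n$. In either case $U_{t_1}-U_{t-n}\le L+1$, since in the first case $[t-n,t_1-1]$ is not a swing. Divide $[t_1,t)$ into maximal runs $[s,s')$ of constant mode.

*Down runs.* We claim that $U_{s'}-U_s\le L+1$. Otherwise there is a first time $v\in[s,s')$ with $U_v\ge U_s+L$, and $U_v$ is the maximum of $U$ on $[s,v]$. Since $[s,v]$ is a swing, the latest-starting swing $[w,w']$ at time $v$ has $w\ge s$. It is a down swing, so $U_{w'}\le U_w-L\le U_v-L$. Then $[w',v]$ is a swing with a later start, which is a contradiction.

*Up runs.* Let $e$ maximize $U$ on $[s,s']$, and put $(s,e]$ into $I$. Clearly $U_{s'}\le U_e$. Call the run *inner* if it is neither the first run nor the last. We claim that an inner up run satisfies

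$$U_{s'}\le U_e-L.\tag{11}$$

Let $w(v)$ be the latest start of a swing in $[v-n,v]$. If $w(v-1)\ge w(v)$, the swing used at time $v-1$ is still contained in $[v-n,v]$. In that case $w(v)=w(v-1)$ and the mode is unchanged. So $w$ is nondecreasing on $[t_1,t)$, and it increases strictly at each change of mode. At such a change, no swing starting at $w(v)$ ends before $v$, and the swing in use is $[w(v),v]$.

Applying this at $s$, we get $U_v<U_{w(s)}+L\le U_s$ for $w(s)\le v<s$. Thus $U\le U_e$ on all of $[w(s),s']$. Applying it at $s'$, we get a down swing $[w(s'),s']$ with $w(s')\ge w(s)$. This proves (11).

*Summation.* Let $k$ be the number of inner up runs. By (11), each has length at least $L$, so $k\le\sqrt n$. There are at most $k+2$ up runs, so $I$ is admissible. There are at most $k+1$ down runs. Adding the increments over all runs gives

$$U_t-U_{t-n}\le\sum_{s\in I}(a_s-\rho_s)+(k+2)(L+1)-kL\le\sum_{s\in I}(a_s-\rho_s)+5\sqrt n.$$

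For $s\in I$, time $s-1$ has mode up and is not trapped. Hence A is intended at time $s$, and $a_s=\xi_s$. Since $U_t-U_{t-n}=nf_t-\sum_{s\in(t-n,t]}\rho_s$, this is (10). ∎

### C.3 Proof of Lemma 4.5

Define

$$W_t=\varphi(b_t)+\frac1n\max_I\,|I|\,\psi\Big(\frac1{|I|}\sum_{s\in I}\xi_s\Big),$$

where $I$ ranges over the admissible subsets of $(t-n,t]$ and the empty set contributes $0$. The variable $W_t$ is nonnegative. It depends only on the independent variables $(u_s,z_s)$ with $s\in(t-n,t]$.

Suppose that no time in $[-Km,0)$ is trapped. Then (10) applies to each $t\in(-K\ell,0]$. We divide it by $n$ and apply $\psi$. Using the monotonicity, uniform continuity and convexity of $\psi$, followed by Lemma 4.4, we obtain

$$c_t\le\frac1n\sum_{s\in(t-n,t]}\psi(\rho_s)+W_t+o(1)\le\frac\beta n\sum_{s\in(t-n,t]}c_{s-\ell}+W_t+o(1).$$

The error term is deterministic and uniform in $t$. Now average over $t\in(\tau-\ell,\tau]$, for $\tau=0,-\ell,\dots,-(K-1)\ell$. The boundary terms contribute at most $nc_{\max}/\ell=o(1)$, so

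$$V_\tau\le\beta V_{\tau-\ell}+\frac1\ell\sum_{t\in(\tau-\ell,\tau]}W_t+o(1).$$

Combining these $K$ inequalities gives

$$V_0\le\beta^Kc_{\max}+\frac1\ell\sum_{t\in(-K\ell,0]}W_t+o(1).\tag{12}$$

It remains to bound the sum, with no conditioning. An average of $j$ independent ${\rm Ber}(p)$ variables takes each of its $j+1$ possible values $x$ with probability at most $e^{-jd(x\|p)}$. Summing over values and over admissible sets, and using the independence of $u$ and $z$, we get

$$\mathbb E\,e^{nW_t}\le(n+1)^{2\sqrt n+6}=e^{o(n)}.$$

The variables $W_t$ in one residue class modulo $n$ are independent. By convexity of the exponential, with $t$ ranging over $(-K\ell,0]$,

$$\mathbb E\exp\Big(\sum_tW_t\Big)\le\frac1n\sum_{j=1}^n\ \prod_{t\equiv j\ ({\rm mod}\ n)}\mathbb E\,e^{nW_t}=e^{o(m)}.$$

The lemma follows from (12), Markov's inequality and $\ell/m\to1$. ∎

### C.4 Proof of Lemma 4.6

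Take $(f_*,b_*)$ from (5), applied at $E^*$. We change the law of the noise at times $1,\dots,m$ so that $\zeta_t\sim{\rm Ber}(f_*)$ and $z_t\sim{\rm Ber}(b_*)$, all independently. The conditional law of $u_t$ given $\zeta_t$ is kept, and so is the law at later times. The relative entropy of the new law with respect to the true one is $m\Phi_{\rm out}(E^*)$. By (3), it suffices to show that the event in the lemma has probability $1-o(1)$ under the new law.

By Hoeffding's inequality and a union bound, the following statements hold together with probability $1-o(1)$:

- for $n\le t\le m$, we have $f_t\le f_*+n^{-0.1}$ and $|b_t-b_*|\le n^{-0.1}$;
- for $m+n\le t\le(K+1)m$, we have $|b_t-\kappa|\le n^{-0.1}$, and $\sum_{s\in I}\xi_s\le\eta|I|+n^{0.9}$ for every admissible $I\subseteq(t-n,t]$.

The bound on $f_t$ uses $a_s\le\zeta_s$. There are $e^{O(\sqrt n\ln n)}$ conditions, and each fails with probability at most $2e^{-2n^{0.8}}$, whatever the initial window. Assume from now on that they all hold.

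Fix $E'\in(E,E^*)$. Call a time $t$ *good* if $b_t<1/2$ and $\bar c_t\ge E'$. The change of law at time $m$ may spoil a short interval of times, and this defect is replayed every $\ell$ steps. We therefore exclude the set

$$X=\bigcup_{j\ge0}\big(m+j\ell,\ m+j\ell+(j+1)n\big),$$

which has only $O(K^2n)=o(\ell)$ elements up to time $(K+1)m$. For large $m$, we prove the following by induction on $t\le(K+1)m$:

(a) if $t\ge n$ and $t\notin X$, then $t$ is good;

(b) if $t\ge m$, then $t$ is not trapped.

Statement (a) up to time $t$ implies (b) at time $t$, because it gives $\bar V_t\ge(1-o(1))E'>E$. For $n\le t\le m$, statement (a) follows from (5) and from the continuity and monotonicity of $\bar c$.

Now let $t>m$ with $t\notin X$, so that $t\ge m+n$. The interval $(t-\ell-n,t-\ell]$ lies after time $n$. It also avoids $X$, since otherwise $t$ would belong to the next component of $X$. All its times are therefore good. By the definition of the targets, $\rho_s\le\rho^*$ for all $s\in(t-n,t]$, where $\rho^*\in[\eta,1-\eta]$ solves

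$$\psi(1-\rho^*)=\min\{\beta E',\ \psi(1-\eta)\}.$$

By (b), no time in $[t-n,t)$ is trapped. Since $\eta\le\rho^*$, Lemma C.1 gives $f_t\le\rho^*+o(1)$. Together with $b_t=\kappa+o(1)<1/2$, this yields

$$\bar c_t\ge\min\{\beta E',\ \psi(1-\eta)\}+\varphi(1-\kappa)-o(1).$$

We have $\beta E'+\varphi(1-\kappa)\ge(E'-\delta)+2\delta$, and also $\psi(1-\eta)+\varphi(1-\kappa)>C>E'$. So $t$ is good once $m$ exceeds a bound that does not depend on $t$. This completes the induction, and (b) gives the required event. ∎

### C.5 Proof of Theorem 4.7

Fix $\varepsilon>0$ and choose $K$ with $\beta^Kc_{\max}\le\varepsilon$. Consider the two-sided stationary process of the relay policy under $H_A$. Call $t$ an *entry* if $t$ is trapped and no time in $[t-Km,t)$ is trapped. By Lemmas 4.4 and 4.5, a given time is an entry with probability

$$p_{\rm in}\le e^{-m(\Phi_{\rm in}(E)-\varepsilon-o(1))}.$$

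Let $p_{\rm out}>0$ be the lower bound in Lemma 4.6. Whatever the past, the next $(K+1)m$ steps contain $Km$ consecutive untrapped times with probability at least $p_{\rm out}$. In particular, such a stretch almost surely occurs before time $0$.

If time $0$ is trapped, there is therefore a last entry $-j\le0$. The interval $(-j,0]$ cannot contain $Km$ consecutive untrapped times, since the first trapped time after them would be a later entry. By the Markov property,

$$\Pr(0\text{ is trapped})\le p_{\rm in}\sum_{j\ge0}(1-p_{\rm out})^{\lfloor j/((K+1)m)\rfloor}=\frac{(K+1)m\,p_{\rm in}}{p_{\rm out}}\le e^{-m(E^*-\varepsilon-o(1))}.$$

The last step uses $\Phi_{\rm in}(E)\ge\Phi_{\rm in}(E^*)$ and (2).

The policy intends B at time $1$ only if $V_0>E$. We split this event according to whether $[-Km,0)$ contains a trapped time. Lemma 4.5 and stationarity give

$$\Pr(i_1={\rm B})\le e^{-m(E-\varepsilon-o(1))}+Km\,e^{-m(E^*-\varepsilon-o(1))}.$$

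By symmetry, the error under $H_B$ is the same. The policy does not depend on $\varepsilon$ or $K$, so $q\le e^{-m(E-o(1))}$. Letting $E\uparrow E^*$ and applying Lemma 4.2 proves the theorem. ∎

## Appendix D. Proof of Corollary 5.1

**Statement 1.** Since $\Phi_{\rm in}(C)=C$, we have $E^*=C$ exactly when $\Phi_{\rm out}(C)=0$, that is, when $C\le D$. Exponentiating gives the stated condition.

**Statement 2.** Let $\Phi_0(E)=\min\{d(f\|\eta):d(f\|1-\eta)\le E\}$. This function is nonincreasing, and $\Phi_0(E_0)=d(1-\theta\|\eta)=2E_0$. Dropping the terms in $b$ gives a lower bound on $\Phi_{\rm in}$, and choosing $b=1-\kappa$ gives an upper bound:

$$\Phi_0(E)\le\Phi_{\rm in}(E)\le\Phi_0(E)+D.$$

Definition 4.1 and (4) also give

$$E-\ln(1/\alpha)\le\Phi_{\rm out}(E)\le E.$$

By (2), $2E^*\ge\Phi_0(E^*)$, and hence $E^*\ge E_0$. In the other direction,

$$2E^*-\ln(1/\alpha)\le\Phi_0(E^*)+D\le2E_0+D.$$

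The upper bound follows because $D\le\ln(1/\alpha)$.

**Statement 3.** Uniformly in $x\in[0,1]$ and $\eta<1/2$, we have $d(x\|\eta)=x\ln(1/\eta)+O(1)$. The equation for $\theta$ thus gives $(1-3\theta)\ln(1/\eta)=O(1)$. Therefore $E_0(\eta)=\frac13\ln(1/\eta)+O(1)$, and Statement 2 transfers this estimate to $E^*$. ∎
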